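\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\supp}{\texttt{supp}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Exact Stability Thresholds for Locally Convex Sparse Learning over Networks}
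\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sparse estimation by network basis pursuit denoising (NBPDN), due to Zaki, Chatterjee, Mitra and Rasmussen. Every node repeatedly minimizes a combination, with weights $\lambda$ and $1-\lambda$, of the $\ell_1$ norm and an $\ell_1$ or $\ell_2$ distance to the average of its neighbors' estimates. It may then prune the result. The existing guarantee asks for a restricted isometry constant $\delta_{2s}<0.472$ at every node, and its error bounds can grow exponentially with the number of iterations. For all four variants and every $\lambda\in(0,1]$, we find the exact threshold on $\delta_{2s}$ for an error bound whose constant is independent of the iteration, the network and the dimensions. The threshold is $1/\sqrt2$ for three variants. For the unpruned $\ell_1$ variant it is $(2\lambda-1)/\sqrt{1+(2\lambda-1)^2}$ if $\lambda>1/2$ and zero otherwise, because cooperation can amplify errors exponentially. We also show that, with a varying $\lambda$, the $\ell_2$ variant needs the restricted isometry property only for the stacked matrix of the network.
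\end{abstract}

\section{Introduction}
Sparse signals are estimated from few linear observations in compressive sampling, sparse coding and many related problems \cite{FR}. When the observations belong to different nodes of a network, pooling them may be costly or forbidden, and it is attractive to exchange only signal estimates. Zaki, Chatterjee, Mitra and Rasmussen \cite{ZCMR} proposed four such algorithms, called NBPDN-1, NBPDN-2, pNBPDN-1 and pNBPDN-2. Each adds to basis pursuit denoising (BPDN) \cite{CDS} a penalty on the distance to the neighbors' estimates. A node that uses these estimates also inherits their errors, so the basic question is whether errors stay at the noise level as they circulate. The analysis in \cite{ZCMR} shows this for a restricted range of parameters. Elsewhere its bounds grow geometrically with the iteration count. This article settles the question, and its contributions are the following:
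\begin{itemize}
\item For NBPDN-2, pNBPDN-1 and pNBPDN-2, we prove iteration-independent bounds for every $\lambda$ under $\delta_{2s}<1/\sqrt2$. This constant is optimal.
\item For NBPDN-1, we find the exact threshold as a function of $\lambda$. For $\lambda\le1/2$, no positive level of $\delta_{2s}$ guarantees stability.
\item With a varying $\lambda$, NBPDN-2 attains a centralized error bound up to a factor of two, even if no node can recover the signal alone.
\end{itemize}

\subsection{System Model}
There are $L$ nodes and one unknown signal $\x\in\mathbb R^N$. Node $l$ knows a matrix $\A_l\in\mathbb R^{M_l\times N}$ and observes
\begin{equation}
\y_l=\A_l\x+\e_l .
\end{equation}
It gives weight $h_{lr}$ to the estimate of node $r$. We keep the two assumptions of \cite{ZCMR}.
\begin{assumption}
The entries of $\bH=(h_{lr})$ are non-negative and every row sums to one.
\end{assumption}
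\begin{assumption}
$\|\e_l\|\le\epsilon$ for all $l$.
\end{assumption}
Thus $\x$ lies in every set $\cC_l\triangleq\{\bu:\|\y_l-\A_l\bu\|\le\epsilon\}$. We fix a sparsity level $1\le s\le N/2$, but $\x$ need not be exactly sparse.

\subsection{Literature Review}
We begin with the theory for one node. Cai and Zhang \cite{CZ} proved that BPDN is stable if $\delta_{2s}<1/\sqrt2$. Davies and Gribonval \cite{DG} had shown, using matrices with a one-dimensional null space, that this constant cannot be raised. We use the main tool of the first work and the construction of the second. Since NBPDN starts from BPDN, exact recovery of a sparse signal from clean data under $\delta_{2s}<1/\sqrt2$ already follows from \cite{CZ}. What does not follow is control of a nonzero error under iteration. Mota, Deligiannis and Rodrigues \cite{MDR} analyzed a single $\ell_1$-$\ell_1$ or $\ell_1$-$\ell_2$ program with a fixed prior estimate and Gaussian observations. Time-invariant error bounds are known for other recursive estimators, namely modified-CS \cite{ZV} and BPDN with dynamic filtering \cite{CBR}.

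For networks, greedy methods with restricted isometry guarantees appear in \cite{PEK,DHTP,MC}. Penalized and gradient-tracking versions of the LASSO reach centralized statistical accuracy under conditions on the pooled data \cite{JSSH,MSSC}. Margellos et al.\ \cite{MFGP} proved convergence of distributed proximal minimization for doubly stochastic weights and compact constraint sets with a common interior point. Geometrically decaying steps give linear convergence on sharp problems, as shown by Goffin \cite{Goffin} and, for networks with a common constraint set, by Chen, Garcia and Shahrampour \cite{CGS}. Section~\ref{sec:vary} combines these last two ideas. For the four NBPDN algorithms themselves, we know of no iteration-independent guarantee beyond those in \cite{ZCMR}.

\subsection{Notations and Preliminaries}
We write $\|\cdot\|$ for the $\ell_2$ norm and the spectral norm. The vector $\z_\U$ equals $\z$ on the index set $\U$ and is zero elsewhere. Inequalities between vectors are entrywise. The set $\supp(\z,s)$ indexes $s$ entries of $\z$ of largest magnitude. Put $\T\triangleq\supp(\x,s)$ and
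\[
\sigma\triangleq\|\x_{\T^c}\|_1,\qquad
\nu\triangleq\epsilon+\sigma/\sqrt s+\|\x_{\T^c}\|.
\]
For an $s$-sparse signal, $\nu=\epsilon$. The convex function $G(\z)\triangleq\|\x+\z\|_1-\|\x\|_1$ satisfies
\begin{equation}\label{eq:G}
G(\z)\ge\|\z_{\T^c}\|_1-\|\z_\T\|_1-2\sigma .
\end{equation}

\begin{definition}[RIP: Restricted Isometry Property \cite{FR}]
The constant $\delta_{2s}(\A)$ is the least $\delta$ such that $|\|\A\z\|^2-\|\z\|^2|\le\delta\|\z\|^2$ for all $2s$-sparse $\z$.
\end{definition}
\begin{definition}[NSP: Robust Null Space Property \cite{FR}]
A matrix $\A$ has NSP$(\rho,\tau)$ if, for all $\z$ and all $|\U|\le s$,
\[
\|\z_\U\|\le\rho\|\z_{\U^c}\|_1/\sqrt s+\tau\|\A\z\|.
\]
\end{definition}
We need three known facts.
\begin{proposition}\label{prop}
Let $\delta_{2s}(\A)\le\delta$.
\begin{enumerate}
\item \cite[Ch.~6]{FR} If $\bu,\bv$ are supported on a common set of $2s$ indices, then $|\langle\A\bu,\A\bv\rangle-\langle\bu,\bv\rangle|\le\delta\|\bu\|\|\bv\|$.
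\item \cite[Prop.~3.5]{NT} Every $\bv$ satisfies $\|\A\bv\|\le\sqrt{1+\delta}\,(\|\bv\|+\|\bv\|_1/\sqrt s)$.
\item \cite[Lemma~1.1]{CZ} Let $m$ be a positive integer, $\|\bv\|_\infty\le\alpha$ and $\|\bv\|_1\le m\alpha$. Then $\bv$ is a convex combination of $m$-sparse vectors that are supported within the support of $\bv$ and have $\ell_\infty$ norm at most $\alpha$.
\end{enumerate}
\end{proposition}
Whenever a level $\delta<1$ is given, we set
\begin{equation}\label{eq:rho}
\rho=\frac{\delta}{\sqrt{1-\delta^2}},\qquad \tau=\frac{\sqrt{1+\delta}}{1-\delta}.
\end{equation}

\begin{lemma}\label{lem:rip}
Let $\delta_{2s}(\A)\le\delta<1$, $|\U|\le s$ and $Y=\|\z_{\U^c}\|_1/\sqrt{2s-|\U|}$. Then
\begin{subequations}
\begin{align}
\|\z_\U\|&\le\rho Y+\tau\|\A\z\|,\label{eq:ripa}\\
\|\A\z_\U\|^2&\le(1-\delta)\|\z_\U\|^2+\tfrac12(\rho Y+2\tau\|\A\z\|)^2.\label{eq:ripb}
\end{align}
\end{subequations}
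In particular, $\A$ has NSP$(\rho,\tau)$.
\end{lemma}

\begin{lemma}\label{lem:cone}
Let $\A$ have NSP$(\rho,\tau)$, and let $\kappa>\rho$ and $\Delta\in\mathbb R$. If $\kappa\|\z_{\T^c}\|_1\le\|\z_\T\|_1+\Delta$, then
\[
\|\z\|\le\frac{(1+2\rho)\Delta/\sqrt s+(1+2\kappa)\tau\|\A\z\|}{2(\kappa-\rho)}.
\]
\end{lemma}
Inequality \eqref{eq:ripa} is a null space form of the theorem of \cite{CZ}, and Lemma~\ref{lem:cone} is a standard type of estimate. Neither is claimed as new. Inequality \eqref{eq:ripb} is the extra ingredient needed for pruning.

Section~\ref{sec:alg} recalls the algorithms and summarizes the thresholds. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:example} works out an example. All proofs, including those of the two lemmas above, are in Section~\ref{sec:proofs}.

\section{Network Basis Pursuit Denoising}\label{sec:alg}
This section describes the algorithms of \cite{ZCMR}. Throughout, $\lambda\in(0,1]$, and all ties may be broken arbitrarily.

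\subsection{Algorithms without Pruning}
For $p\in\{1,2\}$, node $l$ of NBPDN-$p$ starts from a BPDN estimate $\hat\x_{l,0}\in\argmin_{\bu\in\cC_l}\|\bu\|_1$. At iteration $k\ge1$ it forms $\bv_{l,k}=\sum_rh_{lr}\hat\x_{r,k-1}$ and computes
\begin{equation}\label{eq:step}
\hat\x_{l,k}\in\argmin_{\bu\in\cC_l}\ \lambda\|\bu\|_1+(1-\lambda)\|\bu-\bv_{l,k}\|_p .
\end{equation}

\begin{definition}[Stability]
For a fixed $\lambda$, an algorithm is \emph{stable at level $\delta$} if there is a constant $C(\lambda,\delta)$ such that
\[
\sup_{l,k}\|\hat\x_{l,k}-\x\|\le C(\lambda,\delta)\,\nu
\]
in every instance of the system model with $\max_l\delta_{2s}(\A_l)\le\delta$. It has \emph{threshold} $\delta_0$ if it is stable at every level below $\delta_0$ and at no level above $\delta_0$.
\end{definition}

\emph{Main Theoretical Result:} For every $\lambda$, NBPDN-2 has threshold $1/\sqrt2$, and NBPDN-1 has threshold
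\[
\delta_*(\lambda)\triangleq\frac{\max\{2\lambda-1,0\}}{\sqrt{1+(2\lambda-1)^2}}.
\]
Below the thresholds, the error is at most an explicit constant times $\epsilon+\sigma/\sqrt s$.

\subsection{Algorithms with Pruning}
In pNBPDN-$p$, the solution of BPDN or of \eqref{eq:step} is an intermediate vector $\tilde\x_{l,k}$. The node selects $\cS_{l,k}=\supp(\tilde\x_{l,k},s)$. Its estimate $\hat\x_{l,k}$, which it transmits, minimizes $\|\y_l-\A_l\bu\|$ over vectors supported on $\cS_{l,k}$.

\emph{Main Theoretical Result:} For every $\lambda$, both pNBPDN-1 and pNBPDN-2 have threshold $1/\sqrt2$.

\subsection{Discussions}
In terms of $\delta_{2s}$, the results of \cite{ZCMR} are of two kinds. The first kind is independent of $k$, but needs $\lambda>1/2$ and $\delta_{2s}<(2\lambda-1)/(2\lambda+0.12)$. Those bounds have order $\sqrt s\,\epsilon+\sigma$, which is $\sqrt s$ times the order obtained here. The second kind holds for any $\lambda$ under $\delta_{2s}<0.472$, but carries a factor $(c^k-1)/(c-1)$. The table lists a lower bound on that $c$ next to the thresholds proved here.
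\begin{center}
\begin{tabular}{lcc}
\hline
Algorithm & $c$ in \cite{ZCMR} is at least & Threshold\\
\hline
NBPDN-1 & $2(1-\lambda)$ & $\delta_*(\lambda)$\\
NBPDN-2 & $2(1-\lambda)/(\lambda\sqrt s)$ & $1/\sqrt2$\\
pNBPDN-1 & $2(1-\lambda)\sqrt{2s}$ & $1/\sqrt2$\\
pNBPDN-2 & $2\sqrt2(1-\lambda)/(\lambda\sqrt s)$ & $1/\sqrt2$\\
\hline
\end{tabular}
\end{center}
For the values $\lambda=0.1$ and $s=20$ simulated in \cite{ZCMR}, all four factors exceed one. The resulting growth is an artifact of the analysis for three algorithms, whereas NBPDN-1 can truly diverge.

\section{Theoretical Analysis}\label{sec:theory}
We write $\z_{l,k}\triangleq\hat\x_{l,k}-\x$ and $\w_{l,k}\triangleq\bv_{l,k}-\x=\sum_rh_{lr}\z_{r,k-1}$. If $\x+\z\in\cC_l$, then $\|\A_l\z\|\le2\epsilon$. If $\x+\z$ is a BPDN solution, then also $G(\z)\le0$. The next lemma describes one iteration.

\begin{lemma}\label{lem:step}
Let $\x+\z$ solve \eqref{eq:step} with $\bv_{l,k}=\x+\w$. For $p=1$,
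\begin{subequations}
\begin{align}
&(2\lambda-1)\|\z_{\T^c}\|_1\le\|\z_\T\|_1+2\lambda\sigma,\label{eq:sa}\\
&\|\z_{\T^c}\|_1\le\|\z_\T\|_1+2\sigma+2\|\w_{\T^c}\|_1,\label{eq:sb}\\
&G(\z)\le0\quad\text{or}\quad\|\z\|_1\le2\|\w\|_1.\label{eq:sc}
\end{align}
\end{subequations}
For $p=2$,
\begin{subequations}
\begin{align}
&\|\z_{\T^c}\|_1\le\|\z_\T\|_1+2\sigma+\|\w\|/\lambda,\label{eq:sd}\\
&G(\z)\le0\quad\text{or}\quad\|\z\|\le\|\w\|.\label{eq:se}
\end{align}
\end{subequations}
\end{lemma}
Inequality \eqref{eq:sa} is from \cite[Lemma~4]{ZCMR}.

\subsection{Bounds on estimation error for NBPDN-1}
The upper bound combines \eqref{eq:sa} with the two preliminary lemmas.
\begin{theorem}[Bound on estimation error]\label{thm:l1}
Let every $\A_l$ have NSP$(\rho,\tau)$ with $\rho<2\lambda-1$. This holds if $\max_l\delta_{2s}(\A_l)\le\delta<\delta_*(\lambda)$. Then NBPDN-1 satisfies, for all $l$ and $k$,
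\[
\|\z_{l,k}\|\le\frac{\lambda(1+2\rho)\sigma/\sqrt s+(4\lambda-1)\tau\epsilon}{2\lambda-1-\rho}.
\]
\end{theorem}
This bound makes no use of the accuracy of the neighbors, so one might expect its condition to be wasteful. The next theorem shows that the condition is optimal.

\begin{theorem}[Growth of estimation error]\label{thm:growth}
Let $0<\lambda<1$ and $\delta>\delta_*(\lambda)$, and run NBPDN-1.
\begin{enumerate}
\item There is $L_0=L_0(\lambda,\delta)$ with the following property. For every irreducible $\bH$ with $L\ge L_0$ and all large $s$, there are $N$, $\theta\in(0,1)$ and matrices with $\delta_{2s}(\A_l)\le\delta$ such that, for each $\xi\in(0,1)$, some signal with $\|\x_\T\|=\sqrt s$ and $\sigma\le N\xi$ gives, with $\epsilon=0$,
\[
\|\z_{l,k}\|\ge\tfrac12\|\x_\T\|\min\{1,\xi\theta^{-k}\}\quad\text{for all }l,k.
\]
\item If $\lambda<1/2$, the same holds for every $s$ and every $L>2(1-\lambda)/(1-2\lambda)$, with the minimum replaced by $\xi\theta^{-k}$. All errors then tend to infinity.
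\item There are a complete network with uniform weights, matrices with $\delta_{2s}(\A_l)\le\delta$, and an $s$-sparse $\x\ne\mathbf0$ such that, for each $\epsilon\in(0,1)$, some admissible noise gives $\max_l\|\z_{l,k}\|\ge\|\x\|/2$ for all large $k$.
\end{enumerate}
\end{theorem}
Letting $\xi\to0$ or $\epsilon\to0$ shows that NBPDN-1 is not stable at level $\delta$. If $\delta<1/\sqrt2$, every node starts with an accurate BPDN estimate, so the loss is caused by cooperation alone.

\subsection{Bounds on estimation error for NBPDN-2}
Let $B_l\triangleq\max\{\|\bu-\x\|:\bu\in\cC_l,\ \|\bu\|_1\le\|\x\|_1\}$. This is the quantity that the usual analyses of BPDN bound. For $\rho<1$, define
\begin{equation}\label{eq:B}
c_1=\frac{1+2\rho}{1-\rho},\quad c_2=\frac{3\tau}{1-\rho},\quad B=c_1\frac{\sigma}{\sqrt s}+c_2\epsilon .
\end{equation}

\begin{theorem}[Recurrence inequality and error bound]\label{thm:l2}
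For arbitrary matrices and $k\ge1$, NBPDN-2 satisfies
\[
\|\z_{l,k}\|\le\max\Big\{B_l,\ \sum_rh_{lr}\|\z_{r,k-1}\|\Big\}.
\]
Hence $\|\z_{l,k}\|\le\max_rB_r$ for all $l$ and $k$. If every $\A_l$ has NSP$(\rho,\tau)$ with $\rho<1$, in particular if $\max_l\delta_{2s}(\A_l)\le\delta<1/\sqrt2$, then
\[
\|\z_{l,k}\|\le B\quad\text{for all }l,k .
\]
The parameter $\lambda$ may depend on $l$ and $k$, and $\bH$ may depend on $k$.
\end{theorem}
Thus any common bound on the $B_l$, whether or not it comes from the RIP, passes to every iterate with no loss in the constant.

\subsection{Bounds on estimation error for pNBPDN-1 and 2}
Pruning can enlarge an error, so the argument for Theorem~\ref{thm:l2} does not apply. We instead find a magnitude scale at which $\x$ has few entries, and show that the error cannot cross it.

\begin{theorem}[Bound on estimation error]\label{thm:prune}
Let $\max_l\delta_{2s}(\A_l)\le\delta<1/\sqrt2$. For every signal and all $l,k$,
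\begin{enumerate}
\item pNBPDN-1 satisfies $\|\z_{l,k}\|\le C(\delta)\,\nu$;
\item pNBPDN-2 satisfies $\|\z_{l,k}\|\le C(\lambda,\delta)\,\nu$.
\end{enumerate}
\end{theorem}
Unlike the pruned bounds of \cite{ZCMR}, this covers signals that are not exactly sparse. The term $\|\x_{\T^c}\|$ in $\nu$ is unavoidable because the estimates are $s$-sparse. The constants come from a pigeonhole argument and are very large.

The following result completes the four thresholds. It checks that the example of \cite{DG} survives cooperation and pruning.

\begin{theorem}[Failure above $1/\sqrt2$]\label{thm:fail}
Fix $\lambda$ and $\delta>1/\sqrt2$. For all large $s$ there are a matrix $\A$ with $\delta_{2s}(\A)\le\delta$ and an $s$-sparse $\x\ne\mathbf0$ with the following property. If $\epsilon=0$ and every $\A_l=\A$, then on any network all estimates of all four algorithms vanish on $\T$.
\end{theorem}

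\subsection{Bounds on estimation error for a varying $\lambda$}\label{sec:vary}
So far every node has needed a good matrix. We now assume the RIP only for
$\bar\A\triangleq L^{-1/2}[\A_1^t\ \cdots\ \A_L^t]^t$.
This is a weaker assumption, since $\delta_{2s}(\bar\A)\le\max_l\delta_{2s}(\A_l)$. After the BPDN initialization, let
\begin{equation}\label{eq:prox}
\hat\x_{l,k}=\argmin_{\bu\in\cC_l}\ t_k\|\bu\|_1+\tfrac12\|\bu-\bv_{l,k}\|^2 ,
\end{equation}
which is the proximal update of \cite{MFGP}. Put $d=\|\hat\x_{l,k}-\bv_{l,k}\|$. Dividing the optimality condition of \eqref{eq:prox} by $t_k+d$ gives that of \eqref{eq:step} with $p=2$ and $\lambda=t_k/(t_k+d)$. So \eqref{eq:prox} is a run of NBPDN-2 in which each node adapts its own $\lambda$.

Let $\bH$ be irreducible with positive diagonal and stationary distribution $\pi$. Let $\gamma\le1$ be the largest number such that
\[
\sum_l\pi_l(\bH\q)_l^2\le(1-\gamma)\sum_l\pi_lq_l^2\quad\text{whenever }\sum_l\pi_lq_l=0.
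\]
Then $\gamma>0$, because equality in Jensen's inequality for every row of $\bH$ forces $\q$ to be constant. Put $\Gamma=\max_l\|\A_l\|/\sqrt{L\pi_l}$.

\begin{theorem}[Bound without local RIP]\label{thm:global}
Let $\bH$ be as above and $\delta_{2s}(\bar\A)\le\delta<1/\sqrt2$. Define $c_1,c_2,B$ by \eqref{eq:rho} and \eqref{eq:B}. Choose $R_0\ge2\|\x\|_1$ with $R_0>0$, choose $Q\ge(2+c_2\Gamma)^2/(2\gamma)$, and set
\[
R_k=R_0\Big(1+\frac1{4Q}\Big)^{-k/2},\qquad t_k=\frac{c_1R_k}{4Q\sqrt s}.
\]
Then \eqref{eq:prox} satisfies $\sum_l\pi_l\|\z_{l,k}\|^2\le2\max\{2B,R_k\}^2$ for all $k$. Moreover, $\limsup_k\|\z_{l,k}\|\le2B$ at every node.
\end{theorem}
For a sparse signal and clean data, every node converges linearly to $\x$. If the $\A_l$ have $M$ rows and independent $\mathcal N(0,1/M)$ entries, the RIP hypothesis holds with high probability once $LM$ exceeds a constant times $s\log(eN/s)$ \cite[Ch.~9]{FR}. Even $M=1$ is allowed. The rate depends on the spectral norms $\|\A_l\|$, and we do not claim that it improves on \cite{MSSC}.

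\section{A Worked Example}\label{sec:example}
We instantiate the proof of Theorem~\ref{thm:growth}, part 2, with $\lambda=0.1$, $s=20$ and $N=501$. Take three nodes with $h_{lr}=1/3$, and split the coordinates into three equal groups. Let $\bu_l$ equal $1$ on group $l$ and $2/3$ elsewhere. The matrix $\A(\bu_l)$ of Section~\ref{sec:matrices} has null space $\mathbb R\bu_l$ and $\delta_{40}<0.068$. Let $\x$ have 20 entries equal to $-1$ and the rest equal to $-\xi$, and let $\epsilon=0$.

The average of the three vectors $\bu_l$ has all entries equal to $7/9$. It therefore equals $\frac76\bu_l$ outside group $l$, on coordinates that carry $4/7$ of $\|\bu_l\|_1$. The $\ell_1$ penalty follows this majority, because $0.1+0.9(\frac37-\frac47)<0$. Hence NBPDN-1 has
\[
\|\z_{l,k}\|\ge\xi(7/6)^k\|\bu_l\|\ge17.7\,\xi\,(7/6)^k .
\]
This exceeds $1800\,\xi$ at $k=30$ and $10^{21}\xi$ at $k=300$. On the same data, Theorem~\ref{thm:l2} keeps the error of NBPDN-2 below $132\,\xi$ at every iteration. The example is adversarial and does not conflict with the simulations in \cite{ZCMR}, which use random instances.

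\section{Conclusion}
We have found the exact $\delta_{2s}$ threshold of each NBPDN algorithm for every $\lambda\in(0,1]$. With the $\ell_2$ penalty or with pruning, it is the threshold of BPDN. With the unpruned $\ell_1$ penalty it is smaller for every $\lambda<1$, and it vanishes for $\lambda\le1/2$. We have not treated the behavior exactly at the thresholds, nor found the best constants for the pruned algorithms.

\section{Theoretical Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:rip}}
Let $b=2s-|\U|$, $\alpha=\|\z_{\U^c}\|_1/b$ and $\mathcal E=\{i\notin\U:|z_i|>\alpha\}$. Then $|\mathcal E|<b$. Put $\q=\z_{\U\cup\mathcal E}$. We have $\|\z-\q\|_\infty\le\alpha$ and $\|\z-\q\|_1\le(b-|\mathcal E|)\alpha$.

By part 3 of Proposition~\ref{prop}, $\z$ is a convex combination $\sum_j\omega_j\z^{(j)}$. Each $\z^{(j)}$ agrees with $\z$ on $\U\cup\mathcal E$ and is supported on a set of at most $2s$ indices containing $\U\cup\mathcal E$. Since $b\alpha^2=Y^2$, it satisfies $\|\z^{(j)}\|\le Z\triangleq(\|\q\|^2+Y^2)^{1/2}$. Part 1 of the proposition gives
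\[
\sqrt{1+\delta}\,\|\q\|\|\A\z\|\ge\langle\A\q,\A\z\rangle\ge\|\q\|^2-\delta\|\q\|Z .
\]
The function $t\mapsto t-\delta\sqrt{t^2+Y^2}$ vanishes at $t=\rho Y$ and has slope at least $1-\delta$. Therefore $\|\q\|\le\Lambda\triangleq\rho Y+\tau\|\A\z\|$, which proves \eqref{eq:ripa}.

Since $\delta\sqrt{1+\rho^2}=\rho$, we also get $\delta Z\le\Lambda$. Now
\begin{align*}
\|\A\z_\U\|^2
&=\langle\A\z_\U,\A\z\rangle-\sum_j\omega_j\langle\A\z_\U,\A(\z^{(j)}-\z_\U)\rangle\\
&\le\tau\Lambda\|\A\z\|+\delta\|\z_\U\|\sqrt{Z^2-\|\z_\U\|^2}\\
&\le\tau\Lambda\|\A\z\|+\tfrac12(1-\delta^2)\|\z_\U\|^2+\tfrac12\Lambda^2 ,
\end{align*}
where the last step is the arithmetic-geometric mean inequality. As $(1-\delta^2)/2\le1-\delta$, \eqref{eq:ripb} follows. \QEDB

\subsection{Proof of Lemma~\ref{lem:cone}}
Let $\U=\supp(\z,s)$ and $X=\|\z_{\T^c}\|_1/\sqrt s\ge\|\z_{\U^c}\|_1/\sqrt s$. The NSP gives $\|\z_\U\|\le\rho X+\tau\|\A\z\|$, and the hypothesis gives $\kappa X\le\|\z_\U\|+\Delta/\sqrt s$. Hence
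\[
X\le(\tau\|\A\z\|+\Delta/\sqrt s)/(\kappa-\rho).
\]
Also $\|\z_{\U^c}\|^2\le\|\z_{\U^c}\|_\infty\|\z_{\U^c}\|_1\le\|\z_\U\|X$. Therefore $\|\z\|\le\|\z_\U\|+X/2\le(\rho+\frac12)X+\tau\|\A\z\|$. Substituting the bound on $X$ finishes the proof. \QEDB

\subsection{Proof of Lemma~\ref{lem:step}}
Comparison with the feasible point $\x$ gives
\begin{equation}\label{eq:opt}
\lambda G(\z)\le(1-\lambda)(\|\w\|_p-\|\z-\w\|_p).
\end{equation}
For $p=1$, the last bracket is at most $\|\z\|_1$. It is also at most $\|\z_\T\|_1-\|\z_{\T^c}\|_1+2\|\w_{\T^c}\|_1$. For $p=2$, it is at most $\|\w\|$. Together with \eqref{eq:G}, these three bounds give \eqref{eq:sa}, \eqref{eq:sb} and \eqref{eq:sd}.

Now suppose $G(\z)>0$, so that $\lambda<1$ by \eqref{eq:opt}. For $t\in[0,1]$, the point $\x+t\z$ is feasible and $G(t\z)\le tG(\z)\le G(\z)$. Optimality therefore forces $\|\z-\w\|_p\le\|t\z-\w\|_p$. For $p=1$, taking $t=0$ gives \eqref{eq:sc}. For $p=2$, differentiating the square at $t=1$ gives $\langle\z-\w,\z\rangle\le0$. Hence $\|\z\|^2\le\langle\w,\z\rangle$, which gives \eqref{eq:se}. \QEDB

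\subsection{Proof of Theorem~\ref{thm:l1}}
Inequality \eqref{eq:sa} holds for $k\ge1$. For $k=0$ it follows from $G\le0$ and \eqref{eq:G}. Apply Lemma~\ref{lem:cone} with $\kappa=2\lambda-1$ and $\Delta=2\lambda\sigma$. By \eqref{eq:rho}, $\delta<\delta_*(\lambda)$ is equivalent to $\rho<2\lambda-1$. \QEDB

\subsection{Matrices for the lower bounds}\label{sec:matrices}
This construction follows \cite{DG}. For $\bu>\mathbf0$, let $\chi$ be the fraction of $\|\bu\|^2$ carried by its $2s$ largest entries. Let the rows of $\A(\bu)$ be an orthonormal basis of $\bu^\perp$, multiplied by $\sqrt{2/(2-\chi)}$. The null space is $\mathbb R\bu$. A $2s$-sparse $\z$ satisfies $\langle\bu,\z\rangle^2\le\chi\|\bu\|^2\|\z\|^2$, so
\[
\delta_{2s}(\A(\bu))\le\chi/(2-\chi).
\]

For $\varrho>0$, put $\beta=\sqrt{1+\varrho^2}-\varrho$, so that $\beta^2+2\varrho\beta=1$. Let $n=\lceil s/(\varrho\beta)\rceil>2s$ and $N=s+n$. Let $\bu^\varrho$ equal $1$ on $\T=\{1,\dots,s\}$ and $\beta$ elsewhere. As $s\to\infty$, we have $\chi\to(1+\beta^2)/(1+\beta/\varrho)=2\varrho\beta$. Hence
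\begin{equation}\label{eq:limits}
\frac{\|\bu^\varrho_\T\|_1}{\|\bu^\varrho_{\T^c}\|_1}\to\varrho,\qquad
\frac{\chi}{2-\chi}\to\frac{\varrho}{\sqrt{1+\varrho^2}} .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:growth}}
We first build null vectors that averaging enlarges on most coordinates. Let $0<\theta<1$. Start the Markov chain with transition matrix $\bH$ at $l$, let $\zeta_j\ge0$ be the first time it is at $j$, and put $m_{lj}=\mathbb E\,\theta^{\zeta_j}$. By irreducibility, $0<m_{lj}\le1$ and $m_{lj}\to1$ as $\theta\to1$. Conditioning on the first step gives
\[
m_{lj}=\theta\sum_rh_{lr}m_{rj}\qquad(l\ne j).
\]
Let $\cG_j$ be the set of coordinates congruent to $j$ modulo $L$. Given $\bu>\mathbf0$, define $\bu_l$ by multiplying the entries of $\bu$ in $\cG_j$ by $m_{lj}$, for each $j$. Then $\mathbf0<\bu_l\le\bu$, and
\begin{equation}\label{eq:eigen}
\sum_rh_{lr}\bu_r=\theta^{-1}\bu_l\quad\text{outside }\cG_l .
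\end{equation}
We give node $l$ the matrix $\A(\bu_l)$.

\emph{Part 1.} Choose $\varrho$ with $\max\{0,2\lambda-1\}<\varrho<1$ and $\varrho/\sqrt{1+\varrho^2}<\delta$. The inequality $\varrho>2\lambda-1$ is equivalent to $\lambda\frac{1-\varrho}{1+\varrho}<1-\lambda$. So there is $L_0$ with
\[
\lambda\frac{1-\varrho}{1+\varrho}+(1-\lambda)\Big(\frac2{L_0}-1\Big)<0 .
\]
Fix $\bH$ with $L\ge L_0$ and take $\bu=\bu^\varrho$. As $s\to\infty$, each $\cG_j$ carries a fraction of $\|\bu\|_1$ tending to $1/L$. By \eqref{eq:limits}, for $\theta$ near one and all large $s$, every node has $m_{lj}\ge1/2$ for all $j$, $\delta_{2s}(\A(\bu_l))\le\delta$, and
\begin{multline}\label{eq:slope}
\lambda\big(\|(\bu_l)_{\T^c}\|_1-\|(\bu_l)_\T\|_1\big)\\
+(1-\lambda)\big(2\|(\bu_l)_{\cG_l}\|_1-\|\bu_l\|_1\big)<0 .
\end{multline}

\emph{Claim.} Suppose $\x_\T=-\bu_\T$ and $\cC_l=\x+\mathbb R\bu_l$. If $\w_{l,k}\ge\alpha'\bu_l$ outside $\cG_l$ for some $\alpha'\le1$, then $\z_{l,k}=\alpha\bu_l$ with $\alpha\ge\alpha'$.

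Indeed, at any $\alpha<\alpha'$, the vector $\x+\alpha\bu_l$ is negative on $\T$, and $\alpha\bu_l-\w_{l,k}$ is negative outside $\cG_l$. The right derivative in $\alpha$ of the cost in \eqref{eq:step} is then at most the left side of \eqref{eq:slope}. So such an $\alpha$ is not a minimizer, which proves the claim.

Take $\x=-\bu_\T-\xi\bu_{\T^c}$ and $\epsilon=0$, so that $\z_{l,k}=\alpha_{l,k}\bu_l$. For $\alpha<\xi$ all entries of $\x+\alpha\bu_l$ are negative, so its $\ell_1$ norm is strictly decreasing there. Hence $\alpha_{l,0}\ge\xi$. By \eqref{eq:eigen}, the claim and induction,
\[
\alpha_{l,k}\ge\min\{1,\xi\theta^{-k}\}.
\]
The result follows from $\|\bu_l\|\ge\sqrt s/2$.

\emph{Part 2.} Take $\bu=\mathbf1\in\mathbb R^N$ and the same form of $\x$. The condition on $L$ says that $\lambda+(1-\lambda)(2/L-1)<0$. For $\theta$ near one and $N$ large, we therefore have $m_{lj}\ge1/2$, $\delta_{2s}(\A(\bu_l))\le\delta$, and \eqref{eq:slope} with its first term replaced by $\lambda\|\bu_l\|_1$. The claim now needs no sign information on $\T$, so it holds for every $\alpha'$. The induction gives $\alpha_{l,k}\ge\xi\theta^{-k}$.

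\emph{Part 3.} Apply Part 1 to the complete network with uniform weights on $J=L_0$ nodes. This gives $\bu$, $\theta$ and $\bu_1,\dots,\bu_J$. Let $\x=-\bu_\T$. Form a complete network with uniform weights on $KJ+n$ nodes, with $K$ so large that $\theta'\triangleq\theta(KJ+n)/(KJ)<1$.

For each $j$ there are $K$ \emph{ordinary} nodes. They use $\A(\bu_j)$ with a zero row appended, and their noise is $\epsilon$ in that row and zero elsewhere. Their feasible set is exactly $\x+\mathbb R\bu_j$. For each $i\notin\T$ there is one \emph{seed} node. It uses the identity matrix, and its noise is $\epsilon$ in coordinate $i$ and zero elsewhere.

All errors are entrywise non-negative, by induction on $k$. Indeed, $\x\le\mathbf0$, and $\w_{l,k}\ge\mathbf0$ if $k\ge1$. Replacing the negative entries of an error by zero then keeps feasibility at either kind of node and strictly lowers the cost.

At seed node $i$, BPDN soft-thresholds the observation at level $\epsilon/\sqrt{s+1}$. Its initial error is therefore positive on $\T\cup\{i\}$. Hence $\w_{l,1}>\mathbf0$, and the claim gives $\alpha_{l,1}\ge\alpha'$ at all ordinary nodes, for some $\alpha'\in(0,1]$. The seeds contribute non-negative terms to all later averages. So \eqref{eq:eigen} and the claim give $\alpha_{l,k}\ge\min\{1,\alpha'(\theta')^{1-k}\}$ at the ordinary nodes. For large $k$ their errors are at least $\sqrt s/2=\|\x\|/2$. \QEDB

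\subsection{Proof of Theorem~\ref{thm:l2}}
If $G(\z_{l,k})\le0$, then $\|\z_{l,k}\|\le B_l$ by definition. This covers $k=0$. Otherwise \eqref{eq:se} gives $\|\z_{l,k}\|\le\|\w_{l,k}\|\le\sum_rh_{lr}\|\z_{r,k-1}\|$. The bound $\max_rB_r$ follows by induction. Finally, \eqref{eq:G} and Lemma~\ref{lem:cone} with $\kappa=1$ and $\Delta=2\sigma$ give $B_l\le B$. \QEDB

\subsection{Proof of Theorem~\ref{thm:prune}}
In this proof, $C$ denotes constants that depend only on $\delta$. We omit the indices $l,k$ when possible, and write
\[
\tilde\z=\tilde\x-\x,\qquad a=\|\x_{\T\setminus\cS}\|,\qquad\f=\z_\cS .
\]
Thus $\z=\f-\x_{\T\setminus\cS}-\x_{\T^c\setminus\cS}$. Let $\Pi$ be the orthogonal projection onto the span of the columns of $\A$ indexed by $\cS$. The least-squares step gives
\begin{equation}\label{eq:ls}
\A\f=\Pi(\A\x_{\T\setminus\cS}+\e'),\qquad\e'=\e+\A\x_{\T^c\setminus\cS}.
\end{equation}
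By part 2 of Proposition~\ref{prop}, $\|\e'\|\le2\nu$. Hence
\begin{equation}\label{eq:za}
\|\f\|\le\|\z\|\le C(a+\nu).
\end{equation}
The choice of $\cS$ gives $\|\tilde\x_{\T\setminus\cS}\|\le\|\tilde\x_{\cS\setminus\T}\|\le\|\tilde\z\|+\nu$, so $a\le2\|\tilde\z\|+\nu$. Lemma~\ref{lem:step} applies to $\tilde\z$. Combining \eqref{eq:sb} or \eqref{eq:sd} with Lemma~\ref{lem:cone} and \eqref{eq:za}, we obtain
\begin{equation}\label{eq:one}
\|\tilde\z\|+a+\|\z\|\le C(\nu+W/\sqrt s).
\end{equation}
Here $W=0$ for $k=0$. For $k\ge1$, $W=\|\w_{\T^c}\|_1$ if $p=1$, and $W=\|\w\|/\lambda$ if $p=2$. If $\nu=0$, all errors vanish by induction. So assume $\nu>0$.

\emph{Part 1.} Let $\eta$ be the reciprocal of a large integer, to be fixed in terms of $\delta$. The constants $C$ will not depend on $\eta$. Consider the levels $R=\nu\eta^{-1-2j}$, $0\le j<\eta^{-2}$. The intervals
\[
\big(\eta R/\sqrt s,\ R/(\eta\sqrt s)\big]
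\]
are disjoint, so one of them contains $|x_i|$ for at most $\eta^2s$ indices $i\in\T$. Fix that level $R$. Then $\nu\le\eta R$ and $R\le\eta^{-2/\eta^2}\nu$. Call $i\in\T$ \emph{light} if $|x_i|\le\eta R/\sqrt s$, and \emph{heavy} otherwise. Let $n_0$ be the number of light indices.

We prove by induction that $\|\f_{l,k}\|\le R$ for all $l,k$. Note that
\begin{equation}\label{eq:off}
\|\z_{\T^c}\|_1\le\sqrt{|\T\setminus\cS|}\,\|\f\|+\sigma,
\end{equation}
because $|\cS\setminus\T|=|\T\setminus\cS|$. So this claim and \eqref{eq:one} give $\|\z_{l,k}\|\le CR$, which is the assertion.

For $k=0$, \eqref{eq:one} gives $\|\f\|\le C\eta R\le R$ for small $\eta$. Assume the claim for all iterations before $k$. By \eqref{eq:off} and \eqref{eq:one},
\[
\|\tilde\z_{r,j}\|+a_{r,j}\le CR\quad\text{for all }r\text{ and all }j\le k .
\]
Thus $\T\setminus\cS_{r,j}$ has at most $C\eta^2s$ indices with $|x_i|>R/(\eta\sqrt s)$. By the choice of $R$,
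\begin{equation}\label{eq:few}
\T\setminus\cS_{r,j}\text{ has at most }C\eta^2s\text{ heavy indices}
\end{equation}
for all $j\le k$. We distinguish two cases.

\emph{Case $n_0<\eta s$.} By \eqref{eq:few}, $|\T\setminus\cS_{r,k-1}|\le C\eta s$. Then \eqref{eq:off} gives $W\le C\sqrt{\eta s}\,R$, and \eqref{eq:one} gives $\|\f\|\le C\sqrt\eta\,R\le R$ for small $\eta$.

\emph{Case $n_0\ge\eta s$.} Treating light indices directly, and heavy indices by \eqref{eq:few} and the Cauchy--Schwarz inequality, we get $\|\x_{\T\setminus\cS_{r,k-1}}\|_1\le C\eta\sqrt s\,R$. Since $\|\f_{r,k-1}\|_1\le\sqrt s\,R$ and $\sigma\le\eta\sqrt s\,R$, it follows that $\|\w\|_1\le(1+C\eta)\sqrt s\,R$. If $G(\tilde\z)\le0$, then \eqref{eq:G} and Lemma~\ref{lem:cone} give $\|\tilde\z\|_1\le2\sqrt s\|\tilde\z\|+2\sigma\le C\sqrt s\,\nu$. So both alternatives in \eqref{eq:sc} yield
\begin{equation}\label{eq:mass}
\|\tilde\z\|_1\le(2+C\eta)\sqrt s\,R .
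\end{equation}

Let $\U$ be the set of heavy indices in $\T\setminus\cS$, so that $|\U|\le C\eta^2s$. There are only $s-n_0$ heavy indices in all. Hence $\cS$ contains a set $\mathcal V$ of $n_0$ indices that are light or outside $\T$, and $\|\tilde\x_{\mathcal V}\|\le\eta R+\nu+\|\tilde\z\|\le CR$. No entry of $\tilde\x$ on $\U$ is larger in magnitude than an entry on $\mathcal V$. Therefore
\[
\|\tilde\x_\U\|\le\sqrt{|\U|/n_0}\,\|\tilde\x_{\mathcal V}\|\le C\sqrt\eta\,R .
\]
The $s$-sparse vector $\x_{\T\setminus\cS}+\tilde\z_\U$ consists of $\tilde\x_\U$ and of light entries of $\x$. Its norm is thus at most $C\sqrt\eta\,R$. Let $\f^*$ be the vector supported on $\cS$ with $\A\f^*=-\Pi\A\tilde\z_\U$. By \eqref{eq:ls}, $\|\f-\f^*\|\le C\sqrt\eta\,R$.

The vectors $\tilde\z_\U$ and $\f^*$ have disjoint supports of total size at most $2s$, and $\mathbf I-2\Pi$ is an isometry. The RIP gives
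\begin{align*}
(1-\delta)(\|\tilde\z_\U\|^2+4\|\f^*\|^2)&\le\|\A(\tilde\z_\U+2\f^*)\|^2\\
&=\|\A\tilde\z_\U\|^2 .
\end{align*}
Now \eqref{eq:ripb} yields $8(1-\delta)\|\f^*\|^2\le(\rho Y+4\tau\epsilon)^2$. By \eqref{eq:mass} and the bound on $|\U|$, we have $Y\le(\sqrt2+C\eta)R$. Consequently,
\[
\|\f\|\le\Big(\frac{\rho}{2\sqrt{1-\delta}}+C\sqrt\eta\Big)R .
\]
For $\delta<1/\sqrt2$ the fraction is below $0.93$. Hence $\|\f\|\le R$ for small $\eta$, and the induction is complete.

\emph{Part 2.} Let $a_k=\max_la_{l,k}$. By \eqref{eq:za} and \eqref{eq:one}, there is $K=K(\lambda,\delta)\ge1$ with
\[
a_0\le K\nu,\qquad a_k\le K\nu+Ka_{k-1}/\sqrt s .
\]
If $s\ge4K^2$, induction gives $a_k\le2K\nu$.

If $s<4K^2$, consider the levels $R=K\nu(2K\sqrt s)^j$, $0\le j\le s$. The $s+1$ intervals $(R/\sqrt s,2KR]$ are disjoint, so one of them contains no $|x_i|$ with $i\in\T$. Fix that $R$, and note that $a_0\le R$. If $a_{k-1}\le R$, then $a_k\le2KR$. Every entry of $\x$ on $\T\setminus\cS_{l,k}$ then has magnitude at most $2KR$, and hence at most $R/\sqrt s$. So $a_k\le R$. Thus $a_k\le K(4K^2)^{4K^2}\nu$ for all $k$. In both cases \eqref{eq:za} finishes the proof. \QEDB

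\subsection{Proof of Theorem~\ref{thm:fail}}
Choose $\varrho>1$ with $\varrho/\sqrt{1+\varrho^2}<\delta$. Let $\bu=\bu^\varrho$, $\A=\A(\bu)$ and $\x=-\bu_\T$. By \eqref{eq:limits}, $g\triangleq\|\bu_\T\|_1-\|\bu_{\T^c}\|_1$ grows linearly in $s$, whereas $\|\bu\|=O(\sqrt s)$. For large $s$ we thus have $\lambda g>\|\bu\|$ and $\delta_{2s}(\A)\le\delta$.

The feasible points are $\bu_{\T^c}+\alpha\bu$ with $\alpha\in\mathbb R$. For any $\bv$ that vanishes on $\T$, including $\bv=\mathbf0$,
\[
\|\bu_{\T^c}+\alpha\bu-\bv\|_1\ge\|\bu_{\T^c}-\bv\|_1+g|\alpha| .
\]
The $\ell_2$ penalty can fall by at most $|\alpha|\|\bu\|$. So $\bu_{\T^c}$ is the unique solution of BPDN, and of \eqref{eq:step} for either $p$ whenever $\bv_{l,k}$ vanishes on $\T$. It has more than $s$ nonzero entries, so pruning selects a subset of $\T^c$. The result follows by induction. \QEDB

\subsection{Proof of Theorem~\ref{thm:global}}
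Define $\bar\z_k=\sum_l\pi_l\z_{l,k}$, and define $D_k,F_k\ge0$ by
\[
D_k^2=\sum_l\pi_l\|\z_{l,k}-\bar\z_k\|^2,\quad
F_k^2=\|\bar\z_k\|^2+(1-\tfrac\gamma2)D_k^2 .
\]
Then $\sum_l\pi_l\|\z_{l,k}\|^2=F_k^2+\frac\gamma2D_k^2\le2F_k^2$. By the definition of $\gamma$, $\sum_l\pi_l\|\w_{l,k}\|^2\le F_{k-1}^2-\frac\gamma2D_{k-1}^2$.

The cost in \eqref{eq:prox} is $1$-strongly convex and $\x$ is feasible, so $\|\z_{l,k}\|^2\le\|\w_{l,k}\|^2-2t_kG(\z_{l,k})$. Averaging and using the convexity of $G$, we get
\begin{equation}\label{eq:fejer}
F_k^2+\tfrac\gamma2D_k^2\le F_{k-1}^2-\tfrac\gamma2D_{k-1}^2-2t_kG(\bar\z_k).
\end{equation}
From $\|\A_l\bar\z_k\|\le2\epsilon+\|\A_l\|\|\z_{l,k}-\bar\z_k\|$ we obtain $\|\bar\A\bar\z_k\|\le2\epsilon+\Gamma D_k$. Apply Lemma~\ref{lem:cone} to $\bar\A$ with $\kappa=1$ and $\Delta=G(\bar\z_k)+2\sigma$. This gives
\[
F_k\le\|\bar\z_k\|+D_k\le\frac{c_1G(\bar\z_k)}{2\sqrt s}+B+\frac{2+c_2\Gamma}{2}D_k .
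\]
Put $\eta_k=2\sqrt s\,t_k/c_1=R_k/(2Q)$. The choice of $Q$ ensures $(2+c_2\Gamma)\eta_kD_k\le\frac\gamma2D_k^2+Q\eta_k^2$. Substituting in \eqref{eq:fejer},
\begin{equation}\label{eq:rec}
F_k^2+2\eta_k(F_k-B)\le F_{k-1}^2-\tfrac\gamma2D_{k-1}^2+Q\eta_k^2 .
\end{equation}

We show that $F_k\le P_k\triangleq\max\{2B,R_k\}$. This holds for $k=0$, because $\|\z_{l,0}\|\le2\|\x\|_1$. Suppose it holds for $k-1$ but $F_k>P_k$. Then $2(F_k-B)>R_k$, so the left side of \eqref{eq:rec} exceeds $P_k^2+R_k^2/(2Q)$. On the other hand,
\[
P_{k-1}^2-P_k^2\le R_{k-1}^2-R_k^2=R_k^2/(4Q)=Q\eta_k^2 .
\]
So the right side is at most $P_k^2+R_k^2/(2Q)$, a contradiction. This proves the first assertion.

The sequence $\eta_k$ is summable, so summing \eqref{eq:rec} gives $\sum_kD_k^2<\infty$. Hence $\z_{l,k}-\bar\z_k\to\mathbf0$ for every $l$. Since $\|\bar\z_k\|\le F_k\le P_k$, the second assertion follows. \QEDB

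\end{document}
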